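# HOW MANY LAYERS IS A MEMORY NODE WORTH?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The theory of memory-augmented graph neural networks assumes that the backbone can recover the distribution of features in a neighborhood. Mean pooling does so in one layer. We ask how many layers the symmetrically normalized GCN of Kipf and Welling needs, and how many of them a memory node saves. On graphs of maximum degree Δ, the answer to both questions is Θ(Δ). In particular, the least depth at which a GCN of unrestricted width computes the *one-hop majority vote* lies between $(1/\pi^2-o(1))\Delta$ and $(3/\pi^2+o(1))\Delta$. With one memory node, two layers suffice. The upper bound combines a maximum principle with the linear independence of square roots, and the lower bound comes from graphs built on Farey fractions. The saving depends on how the memory is attached: if it is read with a fixed coefficient, as in MemGCN, the lower bound persists. It also depends on the arithmetic of the normalization exponent. Exponent $1/q$ costs $\Theta(\Delta^{2/q})$ extra layers, while all but countably many exponents cost none.

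## 1 INTRODUCTION

The graph convolutional network (GCN) of Kipf & Welling (2017) divides the message on each edge by the square roots of the degrees at its two ends. It is often analyzed as though it took the mean over a neighborhood. A mean aggregator can identify the proportions in which features occur (Xu et al., 2019), and can therefore decide in one layer which feature is in the majority.

*Memory-Augmented Design of Graph Neural Networks*, cited below as [MA], builds on this property, which it calls condition $\mathbf C_1$. It adds memory nodes adjacent to every node, and observes that a neighbor of known multiplicity turns proportions into counts. GCN is one of its two backbones. However, the proof of its Corollary 1 covers only the mean-pooling variant of GCN, and notes that the argument breaks for the Kipf–Welling weights. The difficulty is real: under those weights, two neighbors of degree 8 weigh exactly as much as three of degree 18.

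This leaves a question about depth. A GCN that cannot read its neighborhood in one layer might still work it out from more distant nodes. How long does that take, and how much of the time does memory save? The closest published result is due to Geerts et al. (2021), who show that GCNs cannot simulate the Weisfeiler–Leman (WL) test round by round. We know of no published bound on the extra depth in terms of the degree. Our contributions are as follows:

- We show that fewer than Δ extra layers always suffice, whatever the size of the graph and the radius of the neighborhood to be recovered.
- We show that Ω(Δ) extra layers are necessary, even for a majority vote among immediate neighbors, and even with unlimited width, precision and skip connections. The two bounds differ asymptotically by a factor of three.
- We prove that a memory node inside the normalization reduces the extra depth to at most one layer, whereas the memory of MemGCN leaves it at Θ(Δ). We also determine its order for other normalizations.

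## 2 DEPTH LIMITS OF SYMMETRICALLY NORMALIZED MESSAGE PASSING

Graphs are finite, simple and undirected. Each node has a feature $X_v$ in a finite set $\mathcal X$ containing *red* and *blue*. Let $\bar{\mathcal N}_v$ consist of $v$ and its neighbors. We call $\delta_v=|\bar{\mathcal N}_v|$ the degree of $v$, so degrees include the self-loop. Let $\mathcal G_\Delta$ be the class of graphs with all degrees at most Δ.

A *GCN* starts from a state $h_v^{(0)}$ determined by $X_v$ and computes

$$h_v^{(l+1)}=\mathsf{COMBINE}_l\Big(h_v^{(l)},\ \sum_{u\in\bar{\mathcal N}_v}\psi_{vu}h_u^{(l)}\Big),\qquad \psi_{vu}=\frac1{\sqrt{\delta_v\delta_u}}. \tag{1}$$

The dimensions and the maps $\mathsf{COMBINE}_l$ are arbitrary. Our lower bounds therefore cover APPNP (Klicpera et al., 2019) and GCNII (Chen et al., 2020), with each propagation step counted as a layer. Our upper bounds need only *standard* GCNs, which have one-hot inputs, maps $\mathsf{COMBINE}_l(h,z)=\mathrm{ReLU}(U_lh+W_lz+b_l)$, and a linear output.

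We first extend the distributional equivalence of [MA] to several hops.

**Definition 1.** The *relative colors* of a node are $c_0(v)=X_v$ and

$$c_{t+1}(v)=\Big(c_t(v),\ \text{the law of }\big(c_t(u),\,\delta_u/\delta_v\big)\text{ for uniform }u\in\bar{\mathcal N}_v\Big).$$

Since $\psi_{vu}=\delta_v^{-1}(\delta_u/\delta_v)^{-1/2}$, induction shows that $c_t(v)$ determines the state of $v$ in every $t$-layer GCN. It likewise determines the state in every $t$-layer mean-pooling network. Together with $\delta_v$, it determines the color of $v$ after $t$ rounds of the WL test.

**Definition 2.** The *lag* $g(\Delta)$ is the least integer $g\ge0$ with the following property. For every $t$, any two nodes of graphs in $\mathcal G_\Delta$ with different $c_t$ receive different states from some GCN with $t+g$ layers.

It is not evident that the lag is finite, because $\mathcal G_\Delta$ contains arbitrarily large graphs.

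**Theorem 1.** *We have $g(\Delta)<\Delta$ for all Δ, and $g(\Delta)\le(3/\pi^2+o(1))\Delta$. Every function of $c_t$ is computed exactly, on all of $\mathcal G_\Delta$, by one standard GCN with $t+g(\Delta)$ layers.*

The proof follows the ratio of the degrees of two nodes that the network confuses. If this ratio is not locally constant, it must keep increasing along some walk. Only $O(\Delta)$ values are available to it, so the walk cannot be long.

The next theorem shows that a walk can visit a constant fraction of these values. Write $\Phi(n)=\sum_{j\le n}\varphi(j)$, where $\varphi$ is Euler's function. Then $\Phi(n)=3n^2/\pi^2+O(n\log n)$ (Hardy & Wright, Theorem 330).

**Theorem 2.** *Let $Q\ge4$ and $t\ge1$. There is a connected graph in $\mathcal G_{3Q^2}$ with $O(Q^2(Q^2+t))$ nodes, containing nodes $v,v'$ of equal degree, such that:*

*(i) $c_t(v)\ne c_t(v')$. For $t=1$, most nodes of $\bar{\mathcal N}_v$ are red and most nodes of $\bar{\mathcal N}_{v'}$ are blue.*

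*(ii) Every GCN with fewer than $t+\Phi(Q-1)-2$ layers gives $v$ and $v'$ the same state.*

The *majority vote* asks whether more than half of $\bar{\mathcal N}_v$ is red. It is a function of $c_1(v)$. Taking $Q=\lfloor\sqrt{\Delta/3}\rfloor$ gives our main conclusion.

**Corollary 1.** *Both $g(\Delta)$ and the least depth of a GCN computing the majority vote on $\mathcal G_\Delta$ lie between*

$$\Big(\frac1{\pi^2}-o(1)\Big)\Delta\qquad\text{and}\qquad\Big(\frac3{\pi^2}+o(1)\Big)\Delta .$$

For example, the majority vote needs at least 27 layers when $\Delta=300$, and at least 119 when $\Delta=1200$. All proofs are in appendix A.

**Remark 1.** *These are worst-case statements. The upper bound uses exact arithmetic and very wide layers. The lower bound concerns networks that see the graph only through the weights $\psi$, and does not apply if degrees are supplied as input features.*

## 3 REMOVING THE LAG

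### 3.1 TWO DESIGNS OF MEMORY AUGMENTATION

There are two ways of attaching memory to a GCN in [MA].

**Memory inside the normalization.** The general construction forms a graph $G^*$ by adding $M\ge1$ pairwise nonadjacent memory nodes, each adjacent to all $N$ nodes of $G$. Their initial embeddings lie outside $\mathcal X$ and do not depend on $G$. The backbone (1) then runs on $G^*$, with the degrees of $G^*$.

**Memory outside the normalization.** MemGCN keeps the weights $\psi$ of $G$ and adds the memory with a fixed coefficient. More generally, we allow $\mathsf{COMBINE}_l$ a third argument $\mathbf m^{(l)}$. This vector may depend on the whole graph in any way, but is the same at every node.

**Theorem 3.** *(i) With memory inside the normalization, $t+1$ layers separate any two nodes with different $c_t$, whatever the degrees. On graphs of bounded size, one standard GCN of this depth computes any given function of $c_t$.*

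*(ii) With memory outside the normalization, Theorem 2 holds unchanged.*

For the majority vote, part (i) has a direct explanation. In the first layer, a node $u$ measures the total weight of its memory edges,

$$y_u=\frac{M}{\sqrt{(\delta_u+M)(N+1)}}.$$

It then takes the state $1/y_u$ if it is red and $-1/y_u$ if it is blue, while memory nodes take the state zero. This cancels the sender's normalization. The aggregate at $v$ in the second layer is a positive multiple of the number of red nodes minus the number of blue nodes in $\bar{\mathcal N}_v$.

Thus one memory node replaces Θ(Δ) layers on a task that involves no distant information. The benefit comes from the weight on the memory edge, which MemGCN replaces by a constant.

### 3.2 OTHER NORMALIZATIONS

For $0<\beta\le1$, let $g_\beta(\Delta)$ be the lag, without memory, for the weights

$$\psi_{vu}=\delta_v^{\beta-1}\delta_u^{-\beta}.$$

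The Kipf–Welling choice is $\beta=1/2$, and $\beta=1$ divides by the sender's degree.

**Theorem 4.** *(i) If $\beta=p/q$ in lowest terms, then $g_\beta(\Delta)=O(\Delta^{2/q})$ and $g_\beta(\Delta)=\Omega(\Delta^{2/(q+2p-2)})$, with constants depending on β. In particular,*

$$g_{1/q}(\Delta)=\Theta(\Delta^{2/q}).$$

*(ii) For all but countably many β, we have $g_\beta(\Delta)=0$ for every Δ.*

## 4 OTHER RELATED WORK

Xu et al. (2019) and Morris et al. (2019) matched sum aggregation with the WL test. Our Lemma 1 follows the latter's method of keeping states linearly independent. Geerts et al. (2021) bound GCNs by the WL test with one additional round. They also restore round-by-round simulation by giving the self-loop a learnable weight inside the normalization, which takes the network outside (1). We keep the propagation matrix and determine the cost in depth. Dehmamy et al. (2019) study how the propagation rule affects the learning of degrees and graph moments. The lower bounds of Loukas (2020) trade depth against width, whereas Theorem 2 holds at every width.

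Virtual nodes have been studied as a substitute for attention (Cai et al., 2023) and as a remedy for over-squashing (Southern et al., 2024). Their use as a unit for counting is the idea of Lemma 1 in [MA]. Theorem 3(i) carries that idea over to weights for which the hypothesis of that lemma fails.

Recovery up to scale from normalized data also appears in Hladký et al. (2024), for branching processes on graphons. Our other tools are classical. Identity (2) below is a form of Doob's transform. Numerators and denominators of Farey fractions satisfy a common three-term recurrence, whose coefficient is the index studied by Hall & Shiu (2003).

## 5 A WORKED EXAMPLE

Table 1 shows the middle of the construction for $Q=4$ and $t=1$. Two graphs $G$ and $G'$ are divided into cells arranged in a row, and cells with $i>0$ are red. Each cell is assigned a fraction. The numerators determine $G$ and the denominators determine $G'$.

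Table 1: How many members of $\bar{\mathcal N}_u$ lie in cells $i-1$, $i$, $i+1$, for a node $u$ in cell $i$.

| Cell $i$ | Fraction | Counts in $G$ | Degree | Counts in $G'$ | Degree |
|---|---|---|---|---|---|
| −2 | 1/2 | 1, 1, 2 | 4 | 6, 4, 6 | 16 |
| −1 | 2/3 | 2, 4, 2 | 8 | 6, 9, 3 | 18 |
| 0 | 1/1 | 2, 1, 4 | 7 | 3, 1, 3 | 7 |
| 1 | 4/3 | 4, 16, 12 | 32 | 3, 9, 6 | 18 |
| 2 | 3/2 | 12, 9, 6 | 27 | 6, 4, 2 | 12 |

In cell 0, red wins the vote 4 to 3 in $G$ and loses it 3 to 4 in $G'$. Yet the total weight from a node of cell 0 to cell 1 is $4/\sqrt{7\cdot32}=3/\sqrt{7\cdot18}$ in both graphs. From cell 1 to cell 2 it is $12/\sqrt{32\cdot27}=6/\sqrt{18\cdot12}$. The other weights leaving cells −1, 0 and 1 agree as well, so every two-layer GCN gets one of the votes wrong.

## 6 CONCLUSIONS

A symmetrically normalized GCN can recover the feature distribution of a neighborhood, but needs Θ(Δ) layers to do so. A memory node reduces this to two layers, provided that its edges are normalized along with the others. We have not determined the constant in Corollary 1, or the order of $g_{p/q}$ for $p\ge2$.

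## REFERENCES

- [MA] Memory-augmented design of graph neural networks.
- A. S. Besicovitch. On the linear independence of fractional powers of integers. *J. London Math. Soc.*, 1940.
- C. Cai, T. S. Hy, R. Yu, Y. Wang. On the connection between MPNN and graph transformer. arXiv:2301.11956, 2023.
- M. Chen, Z. Wei, Z. Huang, B. Ding, Y. Li. Simple and deep graph convolutional networks. *ICML*, 2020.
- N. Dehmamy, A.-L. Barabási, R. Yu. Understanding the representation power of graph neural networks in learning graph topology. *NeurIPS*, 2019.
- F. Geerts, F. Mazowiecki, G. A. Pérez. Let's agree to degree: Comparing graph convolutional networks in the message-passing framework. *ICML*, 2021.
- R. R. Hall, P. Shiu. The index of a Farey sequence. *Michigan Math. J.*, 2003.
- G. H. Hardy, E. M. Wright. *An Introduction to the Theory of Numbers*. Oxford University Press.
- J. Hladký, E. K. Hng, A. M. Limbach. Graphon branching processes and fractional isomorphism. Preprint, 2024.
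- T. N. Kipf, M. Welling. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.
- J. Klicpera, A. Bojchevski, S. Günnemann. Predict then propagate: Graph neural networks meet personalized PageRank. *ICLR*, 2019.
- A. Loukas. What graph neural networks cannot learn: Depth vs width. *ICLR*, 2020.
- C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.
- J. Southern, F. Di Giovanni, M. Bronstein, J. F. Lutzeyer. Understanding virtual nodes: Oversquashing and node heterogeneity. arXiv:2405.13526, 2024.
- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

## A APPENDIX

### A.1 AUXILIARY LEMMAS

We use the theorem of Besicovitch (1940): for fixed $q$, the positive real $q$th roots of distinct $q$th-power-free positive integers are linearly independent over $\mathbb Q$.

For a set $C$ of nodes, write $w_v(C)=\sum_{u\in\bar{\mathcal N}_v\cap C}\psi_{vu}$. We define equivalence relations on the nodes of all graphs under consideration. Let $v\equiv_0v'$ if $X_v=X_{v'}$. Let $v\equiv_{l+1}v'$ if $v\equiv_lv'$ and $w_v(C)=w_{v'}(C)$ for every class $C$ of $\equiv_l$.

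**Lemma 1.** *If $v\equiv_Lv'$, every $L$-layer GCN gives $v$ and $v'$ the same state. Conversely, on $\mathcal G_\Delta$ or on any finite family of graphs, every function constant on the classes of $\equiv_L$ is computed by a standard $L$-layer GCN.*

*Proof.* The first claim follows by induction, grouping the sum in (1) by classes.

For the second, note that each $\equiv_l$ has finitely many classes on the family. We arrange that their states are linearly independent, which holds for one-hot inputs. If it holds at layer $l$, the aggregate at $v$ determines every $w_v(C)$. Hence the pair of arguments of $\mathsf{COMBINE}_l$ takes distinct values on distinct classes of $\equiv_{l+1}$.

Choose a linear functional $y$ with distinct values $y_1<\dots<y_m$ on these pairs, and thresholds $\theta_1<y_1<\theta_2<\dots<\theta_m<y_m$. The new states $(\mathrm{ReLU}(y-\theta_j))_{j\le m}$ form a nonsingular triangular matrix. After layer $L$, a linear output can therefore assign any value to each class. □

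A *square class* is a coset of the squares in the multiplicative group of positive rationals. Let $R(\Delta)$ be the largest number of distinct rationals $m/n$, with $1\le m,n\le\Delta$, in one square class.

**Lemma 2.** *$R(\Delta)<2\Delta$, and $R(\Delta)\le(6/\pi^2+o(1))\Delta$.*

*Proof.* In lowest terms, a fraction in the class of a squarefree integer $s$ has the form $s_1a^2/(s_2b^2)$ with $s_1s_2=s$. Here $a\le\sqrt{\Delta/s_1}$ and $b\le\sqrt{\Delta/s_2}$. Summing over the factorizations of $s$, and writing $\mathfrak p$ for primes, bounds the count by

$$\Delta\prod_{\mathfrak p\mid s}\frac2{\sqrt{\mathfrak p}}\le\frac4{\sqrt6}\,\Delta<2\Delta .$$

The product tends to zero as $s\to\infty$, so it exceeds $6/\pi^2$ for only finitely many $s$. For each such $s$, we also use the condition $\gcd(s_1a,s_2b)=1$. By Möbius inversion, the pairs $(a,b)$ satisfying it have density $\prod_{\mathfrak p\nmid s}(1-\mathfrak p^{-2})\prod_{\mathfrak p\mid s}(1-\mathfrak p^{-1})$. The count is therefore

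$$\Big(\frac6{\pi^2}\prod_{\mathfrak p\mid s}\frac{2\sqrt{\mathfrak p}}{\mathfrak p+1}+o(1)\Big)\Delta,$$

and every factor in this product is below one. □

Now suppose that $v\equiv_Lv'$ with $L\ge1$. For a class $C$ of $\equiv_{L-1}$ and a squarefree integer $s$, define the *block*

$$B=\{u\in\bar{\mathcal N}_v\cap C:\ \delta_u/\delta_v\text{ is in the square class of }s\}.$$

Define the corresponding block $B'$ from $v'$ in the same way. For $u\in B$, the weight $\psi_{vu}$ is a rational multiple of $\sqrt s$. By Besicovitch's theorem, the equality $w_v(C)=w_{v'}(C)$ splits into equalities

$$w_v(B)=w_{v'}(B').$$

In particular, $B$ is empty exactly when $B'$ is.

Write $\rho(u,u')=\delta_u/\delta_{u'}$. The *$L$-successors* of $(v,v')$ are the pairs in the sets $B\times B'$. Equivalently, they are the pairs $(u,u')\in\bar{\mathcal N}_v\times\bar{\mathcal N}_{v'}$ such that $u\equiv_{L-1}u'$ and $\rho(u,u')$ is in the square class of $\rho(v,v')$.

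**Lemma 3.** *If $v\equiv_Lv'$ and $2L+1>R(\Delta)$, for nodes of graphs in $\mathcal G_\Delta$, then every $L$-successor of $(v,v')$ has ratio $\rho(v,v')$.*

*Proof.* First consider any pair $v\equiv_Lv'$ with $L\ge1$. On $B\times B'$ put $\gamma(u,u')=\psi_{vu}\psi_{v'u'}/w_v(B)$. This function is positive on successors, and its marginals are $\psi_{vu}$ and $\psi_{v'u'}$. Since $\sum_u\psi_{vu}\sqrt{\delta_u}=\sqrt{\delta_v}$, we obtain

$$\sqrt{\rho(v,v')}=\sum_{(u,u')}\gamma(u,u')\sqrt{\frac{\delta_{u'}}{\delta_{v'}}}\ \sqrt{\rho(u,u')}. \tag{2}$$

The coefficients of $\sqrt{\rho(u,u')}$ sum to one, by the same identity at $v'$. Hence a pair has a successor of larger ratio if and only if it has one of smaller ratio.

Suppose the conclusion fails for $P_0=(v,v')$. Then $P_0$ has an $L$-successor $P_1$ of larger ratio. Assume that $1\le i<L$ and that $P_i$ is an $(L-i+1)$-successor of $P_{i-1}$ of larger ratio. The two nodes of $P_i$ are $\equiv_{L-i}$-equivalent.

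The pair $P_{i-1}$ is in turn an $(L-i)$-successor of $P_i$. Indeed, adjacency and the square-class condition are symmetric, and $\equiv_{L-i+1}$ refines $\equiv_{L-i-1}$. So $P_i$ has an $(L-i)$-successor of smaller ratio, and hence one of larger ratio, which we call $P_{i+1}$.

This gives $L$ distinct ratios above $\rho(P_0)$. The same argument gives $L$ below it. All $2L+1$ ratios lie in one square class, contradicting $2L+1>R(\Delta)$. □

### A.2 PROOF OF THEOREMS

*Proof of theorem 1.* Put $g_0=\lfloor(R(\Delta)-1)/2\rfloor$. We show by induction on $t$ that $v\equiv_{g_0+t}v'$ implies $c_t(v)=c_t(v')$. The case $t=0$ is immediate.

Let $v\equiv_Lv'$ with $L=g_0+t+1$, so that $2L+1>R(\Delta)$. Take corresponding nonempty blocks $B,B'$. By Lemma 3, $\delta_u/\delta_v=\delta_{u'}/\delta_{v'}$ for every $u\in B$ and every $u'\in B'$. These quotients therefore have one common value $r$. Equality of the block weights becomes

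$$\frac{|B|}{\delta_v\sqrt r}=\frac{|B'|}{\delta_{v'}\sqrt r}.$$

Thus the two blocks occupy the same fraction of their neighborhoods. By induction, all their members have the same $c_t$, and $c_t(v)=c_t(v')$. Summing over the blocks gives $c_{t+1}(v)=c_{t+1}(v')$.

Lemma 1 now gives $g(\Delta)\le g_0$, and Lemma 2 gives the stated bounds. By Definition 2 and Lemma 1, $c_t$ is constant on the classes of $\equiv_{t+g(\Delta)}$. The last assertion follows from the second part of Lemma 1. □

*Proof of theorem 2.* Put $k=\Phi(Q-1)-1$, so that $k\ge3$.

**The fractions.** Form an increasing sequence of reduced fractions $a_i/b_i$, for $-k\le i\le k$, from:

- the $k$ fractions in $(0,1)$ with denominator at most $Q-1$;
- the fraction $a_0/b_0=1/1$;
- the reciprocals of the $k$ largest fractions in $(0,1)$ with denominator at most $Q$.

Then $1\le a_i,b_i\le Q$, and

$$\frac{a_{-1}}{b_{-1}}=\frac{Q-2}{Q-1},\qquad\frac{a_1}{b_1}=\frac Q{Q-1}.$$

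Consecutive Farey fractions have determinant one (Hardy & Wright, Theorem 28), so $a_{i+1}b_i-a_ib_{i+1}=1$ throughout. Subtracting two consecutive identities gives $b_i(a_{i-1}+a_{i+1})=a_i(b_{i-1}+b_{i+1})$. For $|i|<k$ we may therefore define

$$K_i=\frac{a_{i-1}+a_i+a_{i+1}}{a_i}=\frac{b_{i-1}+b_i+b_{i+1}}{b_i}. \tag{3}$$

**The graph.** Let $n=2Q^2$. The graph $G$ has cells $V_{-k},\dots,V_k$, each a copy of $\mathbb Z_n$. On $V_i$ place an $(a_i^2-1)$-regular graph, which exists because $n$ is even and $a_i^2\le n$. Join $x\in V_i$ to $x,x+1,\dots,x+a_ia_{i+1}-1$ in $V_{i+1}$. For $u\in V_i$ and $|i-j|\le1$, we now have

$$|\bar{\mathcal N}_u\cap V_j|=a_ia_j.$$

Attach to each node of $V_0$ a pendant path with $t-1$ new nodes. If $t>1$, increase $K_0$ by one. Since $a_0=1$, every node of $V_i$ with $|i|<k$ has degree $K_ia_i^2$. Color the cells $V_i$ with $i>0$ red, and all other nodes blue.

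Build $G'$ in the same way from the $b_i$. Each graph is connected: the edges between $V_0$ and $V_1$ include the shifts 0 and 1, and every other node has a path to these cells. Join $G$ and $G'$ by one edge between their cells $V_k$. All degrees are at most $3Q^2$, and there are $2n(2k+t)$ nodes.

Let $v$ and $v'$ be the tips of pendant paths in $G$ and $G'$, or nodes of the cells $V_0$ if $t=1$. They have equal degrees.

**Part (i).** A node of $V_0$ has $Q$ red neighbors in $G$ and $Q-1$ in $G'$. For $t=1$ its degree is $2Q-1$, which proves the claim about majorities.

For general $t$, consider the walk that moves from $u$ to a uniform member of $\bar{\mathcal N}_u$. By induction, $c_t$ determines the probability that this walk is at a red node after $t$ steps. From $v$ or $v'$, that requires going straight to $V_0$ and then to $V_1$. The two probabilities are in the ratio $Q:(Q-1)$, so $c_t(v)\ne c_t(v')$.

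**Part (ii).** If $|i|\le k-2$ and $|i-j|\le1$, the total weight from a node of $V_i$ to $V_j$ in $G$ is

$$\frac{a_ia_j}{\sqrt{K_ia_i^2\cdot K_ja_j^2}}=\frac1{\sqrt{K_iK_j}}.$$

By (3), it is the same in $G'$. The weights along the pendant paths also agree.

Regard the pendant nodes at distance $j$ from $V_0$ as one further cell, and give it *height* $k-1+j$. Give $V_i$ height $k-1-|i|$. Heights of adjacent cells differ by at most one. All nodes in a cell of positive height, in either graph, have the same total weight to each cell.

We claim that after $l$ layers, all nodes in a cell of height at least $l$ have one common state across both graphs. For $l=0$ this holds because cells are monochromatic. A cell of height at least $l+1$ meets only cells of height at least $l$, so both arguments of $\mathsf{COMBINE}_l$ agree on it. This proves the claim.

The nodes $v,v'$ have height $k+t-2=t+\Phi(Q-1)-3$, which gives (ii). □

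*Proof of theorem 3.* (i) We may assume $t\ge1$. Take the relations $\equiv_l$ on two augmented graphs, whose original graphs have $N$ and $N'$ nodes. The symbols $\delta$, $\bar{\mathcal N}$ and $c_j$ still refer to the original graphs.

Suppose that $v\equiv_{t+1}v'$. Since $v\equiv_2v'$, a memory node of the first graph is $\equiv_1$-equivalent to some node of the second. That node has a memory feature, so it is a memory node. The total weight from a memory node to nodes with memory features is that of its self-loop. Hence $1/(N+1)=1/(N'+1)$, and $N=N'$.

The total weight from an ordinary node $u$ to the memory is $M/\sqrt{(\delta_u+M)(N+1)}$. So any two $\equiv_1$-equivalent ordinary nodes in these graphs have equal degree.

We show by induction that $u\equiv_{j+1}u'$ implies $c_j(u)=c_j(u')$ for ordinary nodes. This is clear for $j=0$. Let $u\equiv_{j+2}u'$, and let $C$ be a class of $\equiv_{j+1}$ consisting of ordinary nodes. Its members share a degree $\delta_C$ and, by induction, a color $c_j$. Moreover,

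$$w_u(C)=\frac{|\bar{\mathcal N}_u\cap C|}{\sqrt{(\delta_u+M)(\delta_C+M)}}.$$

Since $\delta_u=\delta_{u'}$, the two neighborhoods meet every such $C$ in equally many nodes. Thus $c_{j+1}(u)=c_{j+1}(u')$. In particular $c_t(v)=c_t(v')$, and Lemma 1 completes the proof.

(ii) The two nodes of Theorem 2 lie in the same graph. On that graph, each $\mathbf m^{(l)}$ is a fixed vector and can be absorbed into $\mathsf{COMBINE}_l$. The network then has the form (1). □

*Proof of theorem 4.* Lemma 1 holds for the weights $\psi_{vu}=\delta_v^{-1}(\delta_u/\delta_v)^{-\beta}$, with the same proof.

**Upper bound in (i).** Define blocks and successors using cosets of the $q$th powers in place of square classes. Since $\gcd(p,q)=1$, raising to the power $-p$ permutes these cosets. Besicovitch's theorem therefore again gives $w_v(B)=w_{v'}(B')$.

We have $\sum_u\psi_{vu}\delta_u^\beta=\delta_v^\beta$, so (2) holds with the exponent β in place of $1/2$. A block of common relative degree $r$ has weight $|B|r^{-\beta}/\delta_v$. The proofs of Lemma 3 and Theorem 1 now bound $g_\beta(\Delta)$ by the largest number of rationals $m/n$, with $m,n\le\Delta$, in one coset.

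Write such a fraction in lowest terms as $m_0a^q/(n_0b^q)$, with $m_0,n_0$ free of $q$th powers. Suppose a prime has exponent $e$ modulo $q$ in the coset, where $1\le e<q$. It occurs either in $m_0$ with exponent $e$, or in $n_0$ with exponent $q-e$. No other prime divides $m_0n_0$. The count is at most

$$\sum_{(m_0,n_0)}\frac{\Delta^{2/q}}{(m_0n_0)^{1/q}}\ \le\ \Delta^{2/q}\prod_{\mathfrak p}\max\{1,2\mathfrak p^{-1/q}\}=O(\Delta^{2/q}).$$

**Lower bound in (i).** Use the fractions from the proof of Theorem 2, and put

$$e_i=(a_{i+1}b_i)^p-(a_ib_{i+1})^p,\qquad\text{so that}\qquad 1\le e_i\le pQ^{2p-2}.$$

For $|i|<k$, set $m_{i,i-1}=e_i$, $m_{ii}=1$ and $m_{i,i+1}=e_{i-1}$. For $|i|=k$, set $m_{ij}=1$ whenever $|i-j|\le1$.

Any three plane vectors satisfy $\det(y,z)x+\det(x,y)z=\det(x,z)y$. Applied to consecutive vectors $(a_i^p,b_i^p)$, this gives positive numbers $K_i$ with

$$\sum_jm_{ij}a_j^p=K_ia_i^p,\qquad\sum_jm_{ij}b_j^p=K_ib_i^p\qquad(|i|<k).$$

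Build $G$ with cells $V_i$ so that $|\bar{\mathcal N}_u\cap V_j|=n_{ij}:=m_{ij}a_i^{q-p}a_j^p$ for $u\in V_i$ and $|i-j|\le1$, with no other edges. To do so, choose even cell sizes larger than every $n_{ij}$ and satisfying $|V_i|n_{i,i+1}=|V_{i+1}|n_{i+1,i}$. This is possible because the cells form a path. Use regular graphs within cells and biregular bipartite graphs between them. Build $G'$ from the $b_i$, and color both as before.

All degrees are at most $3pQ^{q+2p-2}$. For $|i|<k$, the degree in $V_i$ is $K_ia_i^q$ in $G$ and $K_ib_i^q$ in $G'$. For $|i|\le k-2$, the total weight from a node of $V_i$ to $V_j$ is therefore $m_{ij}K_i^{\beta-1}K_j^{-\beta}$ in both graphs.

By the height argument, nodes of the two cells $V_0$ have the same state for $k-1$ layers. Their red fractions are $m_{01}Q^p/K_0$ and $m_{01}(Q-1)^p/K_0$, so their colors $c_1$ differ. Hence $g_\beta(3pQ^{q+2p-2})\ge k-1=\Omega(Q^2)$. Since $g_\beta$ is nondecreasing, the bound follows.

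**Part (ii).** Consider finite sums $\sum_r\alpha_rr^{-\beta}$ over distinct positive rationals $r$, with rational coefficients not all zero. There are countably many such sums, and each has finitely many real zeros. Exclude those values of β.

For any remaining β, the equality $w_v(C)=w_{v'}(C)$ forces the members of $C$ of each relative degree $r$ to occupy the same fraction of $\bar{\mathcal N}_v$ and of $\bar{\mathcal N}_{v'}$. By induction, $v\equiv_tv'$ implies $c_t(v)=c_t(v')$. Lemma 1 gives $g_\beta(\Delta)=0$. □
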